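# One Decision at a Time: What Single-Decision Sensitivity Analyses Certify About Confounding in Every Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

Namkoong, Keramati, Yadlowsky and Brunskill (2020) bound the value of a sequential policy when one designated decision is confounded. Their procedure can be run for each decision in turn. We ask what the results imply when all decisions are confounded together. Suppose a conclusion survives confounding of decision $t$ alone up to odds ratio $\Gamma_t^\star$. We prove that it survives simultaneous confounding at levels $\Gamma_1,\dots,\Gamma_T$ whenever $\sum_t(1-1/\Gamma_t)/(1-1/\Gamma_t^\star)\le1$, and that no other levels are certified in general. This holds for every horizon, for randomized policies, and for confounders with arbitrary memory. Conversely, for deterministic policies and sharp one-decision bounds, the conclusion can be overturned whenever $\sum_t(\Gamma_t-1)/(\Gamma_t^\star-1)>1$, and this boundary is also optimal. Both results follow from a representation theorem: mixtures of one-decision models lie between two simultaneous models, whose levels are a harmonic and an arithmetic mean. We also give optimal two-sided bounds on how one-decision biases compound at arbitrary levels.

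## 1 Introduction

Off-policy policy evaluation (OPE) is biased when recorded decisions depend on unrecorded information about their outcomes. Namkoong et al. (2020) limit this dependence by an odds ratio $\Gamma_t$ at each decision. When only one decision is confounded, they compute a bound on the policy value by loss minimization. They summarize robustness by the *design sensitivity*, the level at which the bound crosses a threshold of interest. For several confounded decisions, they note that the problem involves products of likelihood ratios and is nonconvex.

An analyst who cannot single out one decision will naturally run the procedure $T$ times, once for each. It is not clear what this establishes. Each run assumes that the other $T-1$ decisions are unconfounded, so all $T$ assumptions may be false. Confounders also interact: bias in an early decision can hide exactly the histories in which a later confounder does the most damage.

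We determine what the $T$ runs establish. Let $\Gamma_1^\star,\dots,\Gamma_T^\star$ be the one-decision design sensitivities. Let $\mathcal R$ be the set of simultaneous levels at which the corresponding joint bound stays at or above the threshold. Then

$$
\Big\{\sum_t\frac{1-1/\Gamma_t}{1-1/\Gamma_t^\star}\le1\Big\}\ \subseteq\ \mathcal R\ \subseteq\ \Big\{\sum_t\frac{\Gamma_t-1}{\Gamma_t^\star-1}\le1\Big\},\tag{1}
$$

and neither boundary can be moved. Both extremes are approached by problems in which each episode contains just one confoundable decision. Interactions between confounders therefore never move the robust region beyond what is possible without them.

The inclusions come from a stronger statement about distributions (Section 5). When $\sum_t(1-1/\Gamma_t)<1$, every counterfactual trajectory law produced by simultaneous confounding is exactly a mixture of laws covered by one-decision analyses at higher levels. Averaging those analyses gives a valid bound without any optimization over products of likelihood ratios.

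### 1.1 Motivating example: a five-step treatment protocol

The sepsis study of Namkoong et al. has five decisions, of which only the first is taken to be confounded. Suppose a reviewer objects that bedside impressions influence all five. The analyst repeats the analysis for each decision and finds, say, a design sensitivity of $2$ every time. What common level of confounding can the conclusion tolerate?

Since odds ratios multiply, one might answer $2^{1/5}\approx1.149$. This answer is invalid. The largest level certified by the five analyses is $10/9\approx1.111$. If the policy is deterministic and the five bounds are sharp, no joint analysis can certify more than $1.2$.

## 2 Related Work

The odds-ratio model is due to Rosenbaum (2002). Yadlowsky et al. (2022) connect it to asymmetric least squares for a single treatment, and Namkoong et al. (2020) extend that approach to one confounded decision in a sequence. The minimizer is an expectile (Newey and Powell, 1987; Bellini et al., 2014). For confounding at all decisions, Namkoong et al. give a naive bound that rescales every importance weight by its worst-case factor.

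Much subsequent work treats all decisions by assuming that confounders do not persist (Kallus and Zhou, 2020; Bruns-Smith, 2021; Bruns-Smith and Zhou, 2023; Alvarez and Ferrando, 2026). We make no such assumption.

The closest work is Tan (2023), who allows persistent confounders and derives sharp bounds for static strategies under multi-period marginal sensitivity models. Our Lemma 1 is the odds-ratio analogue of his Lemmas 1 and 4, and the product representation in it is his idea. The proof of Theorem 3 uses the familiar quantile-threshold form of worst-case weights (Dorn and Guo, 2023; Tan, 2023). These works compute bounds within a given model, whereas we ask what results under the one-decision models imply under the joint one. Our representation theorem fails for the marginal sensitivity model (Section 6.3).

In epidemiology, bounding factors for several biases are combined by multiplication (Smith et al., 2021). Sium (2026) extends E-values to time-varying treatments, with scenarios in which bias is spread equally or placed at one time. In risk theory, Xin and Shapiro (2012) and Iancu et al. (2015) compare static risk measures with compositions of one-step measures. Our joint bound has a different structure, since each confounder can reweight the entire remaining trajectory. We know of no earlier version of (1) or of the representation behind it.

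## 3 Formulation

A trajectory is $(S_1,A_1,\dots,S_T,A_T,S_{T+1})$, with finite action sets and standard Borel state spaces. Rewards are recorded in the states, so the return $Y$ is a function of the trajectory. Write $H_t=(S_1,A_1,\dots,S_t)$. Let $W_t$ collect the potential states $S_{s+1}(a_{1:s})$ for all $s\ge t$ and all action sequences. The observed states are the potential states at the actions taken.

**Assumption A** (confounding at levels $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_T)\in[1,\infty)^T$). For each $t$ there is a variable $U_t$ such that $A_t$ is independent of $W_t$ given $(H_t,U_t)$. Almost surely, for all actions $a,a'$ and values $u,u'$, the behavior policy satisfies

$$
\pi_t(a\mid H_t,u)\,\pi_t(a'\mid H_t,u')\le\Gamma_t\,\pi_t(a'\mid H_t,u)\,\pi_t(a\mid H_t,u').\tag{2}
$$

This is the model of Namkoong et al., with denominators cleared. The confounders $U_1,\dots,U_T$ may be arbitrarily dependent. Their one-decision model is the case in which all but one of the levels equal $1$.

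Let $\pi_t(a\mid H_t)$ be the observed action probability, and let $\bar\pi$ be an evaluation policy that uses only the history and independent randomization. Fix a *reference policy* $\mu$ of the same kind, with $\bar\pi_t\ll\mu_t\ll\pi_t$. The two main choices are $\mu=\pi$ and $\mu=\bar\pi$.

Let $P$ be the trajectory law that draws actions from $\mu$ and states from the observed initial law and transition kernels. It is identified from the data. Expectations are under $P$, and $\mathbb E_t$ conditions on $\mathcal F_t=\sigma(H_t,A_t)$. Define

$$
Z=Y\prod_{t=1}^T\frac{\bar\pi_t(A_t\mid H_t)}{\mu_t(A_t\mid H_t)},\qquad e_t=1-\pi_t(A_t\mid H_t),\qquad\theta(\Gamma)=1-\frac1\Gamma .
$$

We assume $\mathbb E|Z|<\infty$. Standard OPE reports $V_0=\mathbb E Z$.

## 4 Bounds from likelihood ratios

Let $\mathcal C_t(\Gamma)$ be the set of functions $L$ of the trajectory such that $c\le L\le\Gamma c$ for some positive $\mathcal F_t$-measurable $c$. Let $\mathcal P(\boldsymbol\Gamma)$ be the set of densities $M=M_1$ built backward from $M_{T+1}=1$ by

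$$
M_t=\big(1+e_t(L_t-1)\big)M_{t+1},\qquad L_t\in\mathcal C_t(\Gamma_t),\qquad\mathbb E_t[L_tM_{t+1}]=1.\tag{3}
$$

These satisfy $\mathbb E_tM_t=1$ and $\Gamma_t^{-1}\le L_t\le\Gamma_t$. If only decision $t$ is confounded, at level $G$, the set reduces to

$$
\mathcal S_t(G)=\{1+e_t(L-1):\ L\in\mathcal C_t(G),\ \mathbb E_tL=1\}.
$$

The joint and one-decision bounds are

$$
V(\boldsymbol\Gamma)=\inf_{M\in\mathcal P(\boldsymbol\Gamma)}\mathbb E[MZ],\qquad V_t(G)=\inf_{M\in\mathcal S_t(G)}\mathbb E[MZ].
$$

The corresponding biases are $B=V_0-V$ and $B_t=V_0-V_t$. They are nonnegative and nondecreasing in the levels. Upper bounds on the policy value follow by replacing $Y$ with $-Y$.

The next two lemmas are essentially known. We prove them in Appendix A in the form we need.

**Lemma 1.** *Under Assumption A, the value of $\bar\pi$ is $\mathbb E[MZ]$ for some $M\in\mathcal P(\boldsymbol\Gamma)$, and so is at least $V(\boldsymbol\Gamma)$. If $\bar\pi$ is deterministic and $\mu=\bar\pi$, every $M\in\mathcal P(\boldsymbol\Gamma)$ arises from a process that satisfies Assumption A and has the given observed law. In that case $V$ and all $V_t$ are sharp.*

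**Lemma 2.** *Let $\kappa_t$ be the $\mathcal F_t$-measurable solution of $\mathbb E_t(Z-\kappa_t)_+=G\,\mathbb E_t(\kappa_t-Z)_+$. Then*

$$
V_t(G)=\mathbb E[(1-e_t)Z+e_t\kappa_t].\tag{4}
$$

*The function $V_t$ is either constant or strictly decreasing.*

For $\mu=\pi$, the expectile $\kappa_t$ is the loss minimizer $\kappa^\star(H_t;A_t)$ of Namkoong et al., multiplied by the importance weights up to time $t$. Thus (4) is exactly the final bound in their Section 5. Our results apply both to that bound and, by taking $\mu=\bar\pi$, to the sharp bound for a deterministic policy.

## 5 From single decisions to all decisions

Our main result compares products of likelihood ratios with mixtures of them.

**Theorem 1.** *Let $G_t\ge1$ and $w_t\ge0$, with $\sum_tw_t\le1$. Define the harmonic and arithmetic means*

$$
\Gamma_t^-=\frac1{1-w_t+w_t/G_t},\qquad\Gamma_t^+=1-w_t+w_tG_t .
$$

*Then*

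$$
\mathcal P(\boldsymbol\Gamma^-)\ \subseteq\ \Big\{1+\sum_tw_t(\lambda_t-1):\ \lambda_t\in\mathcal S_t(G_t)\Big\}\ \subseteq\ \mathcal P(\boldsymbol\Gamma^+).\tag{5}
$$

*Consequently,*

$$
B(\boldsymbol\Gamma^-)\ \le\ \sum_tw_tB_t(G_t)\ \le\ B(\boldsymbol\Gamma^+).\tag{6}
$$

See Appendix B for the proof. Although (6) resembles Jensen's inequality, $B$ is in general neither convex in the coordinates $\theta(\Gamma_t)$ nor concave in the coordinates $\Gamma_t$ (Section 6.2).

The difficulty is that expanding (3) produces cross terms of every order, and (5) has no remainder in which to put them. We absorb them by a dichotomy. If a later likelihood ratio can be much larger than $1$, raising its level leaves enough room to absorb the cross term. If it cannot, the cross term is small enough for the earlier decision to absorb. The choice is made separately at each history.

**Certificates of robustness.** Fix a threshold $\tau$, such as the value of the current standard of care.

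**Theorem 2.** *Let $G_1,\dots,G_T\in(1,\infty)$, and set*

$$
s^-=\sum_t\frac{1-1/\Gamma_t}{1-1/G_t},\qquad s^+=\sum_t\frac{\Gamma_t-1}{G_t-1}.
$$

*(a) If $V_t(G_t)\ge\tau$ for all $t$ and $s^-\le1$, then $V(\boldsymbol\Gamma)\ge\tau$.*

*(b) If $V_t(G_t)\le\tau<V_0$ for all $t$ and $s^+>1$, then $V(\boldsymbol\Gamma)<\tau$.*

*(c) Both boundaries are optimal. Among problems with $V_t(G_t)=\tau<V_0$ for all $t$, there is one with $V(\boldsymbol\Gamma)<\tau$ whenever $s^->1$, and one with $V(\boldsymbol\Gamma)>\tau$ whenever $s^+<1$. These problems have two actions and a deterministic evaluation policy, and $\mu=\pi$ and $\mu=\bar\pi$ give the same sharp bounds.*

Parts (a) and (b) are proved in Appendix C, as are the remaining results of this section. Part (c) is proved in Section 6.1.

For a common level, the theorem says that the quantities $1/(\Gamma^\star-1)$ add across decisions, up to an error of at most $T-1$.

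**Corollary 1.** *Suppose $V_t(\Gamma_t^\star)=\tau<V_0$ for each $t$, and let $\Gamma^\star_{\rm all}=\sup\{\Gamma:V(\Gamma,\dots,\Gamma)\ge\tau\}$. Then*

$$
\sum_t\frac1{\Gamma_t^\star-1}\ \le\ \frac1{\Gamma^\star_{\rm all}-1}\ \le\ \sum_t\frac1{\Gamma_t^\star-1}+T-1 .
$$

*For every choice of the $\Gamma_t^\star$, both ends can be approached.*

Two practical consequences follow. First, the weights in (6) do not depend on the policy or the return. Hence (a) also covers the usual comparison of two policies: if the lower bound for one is at least the upper bound for the other in every one-decision analysis, the ordering holds whenever $s^-\le1$.

Second, no multiplicity correction is needed. Fix the $G_t$ in advance, and suppose each hypothesis $V_t(G_t)<\tau$ has a level-$\alpha$ test. If Assumption A holds with $s^-\le1$ and the policy value is below $\tau$, one of these hypotheses is true. The probability of rejecting all of them is therefore at most $\alpha$, by the intersection–union principle (Berger, 1982).

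**Computing a joint bound.** Given the levels $\boldsymbol\Gamma$, it suffices to run every one-decision analysis at one inflated level.

**Corollary 2.** *Suppose $s=\sum_t\theta(\Gamma_t)\in(0,1)$, and let*

$$
\bar B=\sum_t\frac{\theta(\Gamma_t)}s\,B_t\Big(\frac1{1-s}\Big).
$$

*Then $(1-s)\bar B\le B(\boldsymbol\Gamma)\le\bar B$.*

Thus $V_0-\bar B$ is a valid lower bound on the policy value. It requires $\sum_t|\mathcal A_t|$ loss minimizations, where $\mathcal A_t$ is the action set at time $t$. Its accuracy guarantee depends on the horizon only through $s$.

**Larger levels.** Once $\sum_t\theta(\Gamma_t)\ge1$, Theorem 2(c) shows that no finite one-decision design sensitivities, however large, certify a conclusion. The sizes of the one-decision biases remain informative.

**Theorem 3.** *For every $\boldsymbol\Gamma$, with $D_t=\prod_{s<t}\Gamma_s$,*

$$
\sum_t\frac{B_t(\Gamma_t)}{D_t}\ \le\ B(\boldsymbol\Gamma)\ \le\ \sum_tD_tB_t(\Gamma_t).
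$$

*On either side, no coefficient with $\Gamma_t>1$ can be improved while the others are held fixed.*

## 6 Examples

All examples are exact calculations. In each, the actions are $0$ and $1$, and the evaluation policy always plays $1$. Unless stated otherwise, $\mu=\bar\pi$.

### 6.1 One discretionary decision per patient

Let the initial state $J$ be uniform on $\{1,\dots,T\}$. In the observed law, $A_J$ is a fair coin and all other actions equal $1$. There are no intermediate states. The return is $Y=c_J\xi$, where $c_1,\dots,c_T>0$ and $\xi\sim\mathrm{Bernoulli}(q)$ is independent of $J$ and the actions.

On $\{J=t\}$ we have $e_s=0$ for $s\ne t$, so only one factor in (3) is nontrivial. The factors for different values of $J$ can be chosen separately. Hence $B(\boldsymbol\Gamma)=\sum_tB_t(\Gamma_t)$.

The expectile of $\xi$ at level $\Gamma$ is $q/(q+(1-q)\Gamma)$, so Lemma 2 gives

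$$
B_t(\Gamma)=\frac{c_t\,q(1-q)}{2T}\,h_q(\Gamma),\qquad h_q(\Gamma)=\frac{\Gamma-1}{q+(1-q)\Gamma}.
$$

The same formulas hold for $\mu=\pi$, where $Z=2Y\mathbf 1\{A_J=1\}$. Choose $c_t$ so that $B_t(G_t)=1$, and set $\tau=V_0-1$. Then $V_t(G_t)=\tau$ for all $t$, and

$$
V(\boldsymbol\Gamma)-\tau=1-\sum_t\frac{h_q(\Gamma_t)}{h_q(G_t)}.
$$

The sum tends to $s^-$ as $q\to0$ and to $s^+$ as $q\to1$. This proves Theorem 2(c).

### 6.2 Repeated decisions with one outcome

Suppose there are no states before a final outcome $Y\sim\mathrm{Bernoulli}(q)$, and $e_t=e\in(0,1)$ for all $t$. By Lemma 2, the factor at time $t$ can lower a success probability $p$ to

$$
\psi_t(p)=(1-e)p+\frac{ep}{p+(1-p)\Gamma_t}
$$

and no further. Each $\psi_t$ is increasing, so $V(\boldsymbol\Gamma)=\psi_1\circ\dots\circ\psi_T(q)$.

Letting $q\to0$ and then $e\to1$ gives

$$
\frac{B_t(\Gamma_t)}q\to\theta(\Gamma_t),\qquad\frac{B(\boldsymbol\Gamma)}q\to1-\prod_t\Gamma_t^{-1}=\sum_t\frac{\theta(\Gamma_t)}{D_t}.
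$$

Letting $q\to1$ and then $e\to1$ gives

$$
\frac{B_t(\Gamma_t)}{1-q}\to\Gamma_t-1,\qquad\frac{B(\boldsymbol\Gamma)}{1-q}\to\prod_t\Gamma_t-1=\sum_tD_t(\Gamma_t-1).
$$

This proves the optimality claim in Theorem 3. For $T=2$ and equal levels, the first joint limit is strictly concave in $\theta(\Gamma)$ and the second is strictly convex in $\Gamma$. This justifies the remark after Theorem 1.

### 6.3 The marginal sensitivity model

The model of Tan (2023) replaces $L_t\in\mathcal C_t(\Gamma_t)$ by the fixed range $\Lambda_t^{-1}\le L_t\le\Lambda_t$. One decision can then raise a failure probability $p$ to exactly

$$
p+e_t\min\{(\Lambda_t-1)p,\ (1-\Lambda_t^{-1})(1-p)\}.
$$

Take $T=2$ and $e_1=e_2=1/2$. Let $S_1$ be constant, and let $S_2$ take two equally likely values with failure probabilities $0$ and $1/2$.

Confounding only the first decision at level $5/4$ gives worst-case failure probability $9/32$. Confounding only the second at level $3$ gives $1/3$. Their average is $59/192$. The harmonic levels for equal weights are $(10/9,3/2)$, and simultaneous confounding at these levels gives

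$$
\frac7{24}\cdot\frac{19}{18}=\frac{133}{432}>\frac{59}{192}.
$$

So the first inequality in (6) is false in that model. Theorem 1 relies on the free scale $c$ in the odds-ratio constraint.

## 7 Discussion

One-decision sensitivity analysis is useful even when more than one decision is confounded. Repeated over all decisions, it certifies an explicit simplex of simultaneous levels, and that simplex is the largest possible.

The certificates hold for every evaluation policy. The converse statements always hold for the bound $V$, but we have shown $V$ to be sharp only for deterministic policies with $\mu=\bar\pi$. For randomized policies, (3) treats the actions separately and lets likelihood ratios depend on later randomization. We do not know whether (1) remains true when the bounds for such policies are replaced by their sharp counterparts. Our results also concern population bounds, so estimating the $V_t$ still requires adequate overlap.

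## Appendix A: Proofs of the basic lemmas

### A.1 Proof of Lemma 1

**Validity.** Fix $H_t=h$ and an action $a$ with $\mu_t(a\mid h)>0$, and put $e=1-\pi_t(a\mid h)$. Consider the continuation obtained from $W_t$ by playing $a$ and then following $\mu$. Let $Q_t$ be its law given $H_t=h$. Let $Q_t^=$ and $Q_t^{\ne}$ be its laws given, in addition, $A_t=a$ and $A_t\ne a$ respectively. If $e=0$, set $L_t=1$.

If $e>0$, the density of $U_t$ given $A_t\ne a$ with respect to its law given $A_t=a$ is proportional to

$$
\frac{1-\pi_t(a\mid h,u)}{\pi_t(a\mid h,u)}.
$$

The denominator is positive, as summing (2) over all $a'$ shows. Summing (2) over $a'\ne a$ shows that this density lies in some interval $[c,\Gamma_tc]$.

By conditional independence, the same kernel maps $U_t$ to the continuation under both conditioning events. Hence $cQ_t^=\le Q_t^{\ne}\le\Gamma_tc\,Q_t^=$. Take a jointly measurable version of $L_t=dQ_t^{\ne}/dQ_t^=$. Then

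$$
Q_t=(1-e)Q_t^=+eQ_t^{\ne}=\big(1+e(L_t-1)\big)Q_t^= .
$$

On $\{A_t=a\}$ the next potential state is observed. So $Q_t^=$ draws $S_{t+1}$ from the observed kernel, draws the next action from $\mu$, and continues with $Q_{t+1}$. By backward induction, $Q_t^=$ and $Q_t$ have positive densities $M_{t+1}$ and $M_t$ with respect to $P(\cdot\mid h,a)$. Since $Q_t^{\ne}$ is a probability law, $\mathbb E_t[L_tM_{t+1}]=1$.

Thus $M_1\in\mathcal P(\boldsymbol\Gamma)$, and $M_1P$ is the true trajectory law under $\mu$. Both $\mu$ and $\bar\pi$ use independent randomization, so importance sampling between them shows that $\bar\pi$ has value $\mathbb E[M_1Z]$.

**Sharpness.** Let $\mu=\bar\pi$ be deterministic. Take $M\in\mathcal P(\boldsymbol\Gamma)$ and write $\lambda_t=1+e_t(L_t-1)$. Draw a hidden trajectory $\omega\sim MP$. Along the actions of $\omega$, let the potential states be those of $\omega$. Once an action sequence departs from them, generate its states from the observed kernels using independent noise.

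Define the behavior policy as follows. While the history agrees with $\bar\pi$, play the action of $\bar\pi$ with probability $(1-e_t)/\lambda_t$. Play each other action $a$ with probability $\pi_t(a\mid H_t)L_t/\lambda_t$. All these quantities are evaluated at $\omega$. After a departure, use $\pi_t(\cdot\mid H_t)$. Assumption A holds with $U_t=L_t(\omega)$, since each odds ratio is $1$ or a ratio of two values of $L_t$ at the same history.

By induction, the law of $\omega$ restricted to agreement before time $t$ has density $M_t\prod_{s<t}(1-e_s)$ with respect to $P$. Restricted to a first departure at time $t$ with action $a$, it has density

$$
\pi_t(a\mid H_t)\,L_tM_{t+1}\prod_{s<t}(1-e_s).
$$

Applying $\mathbb E_t$ removes the factor $L_tM_{t+1}$ and leaves the observed law of that departure and its history. Episodes with no departure have density $\prod_{s\le T}(1-e_s)$, which is again the observed one. After a departure, the observed kernels apply by construction. The observed law is therefore reproduced, while following $\bar\pi$ yields $\omega\sim MP$. ∎

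### A.2 Proof of Lemma 2

The map $k\mapsto\mathbb E_t(Z-k)_+-G\,\mathbb E_t(k-Z)_+$ is continuous and strictly decreasing from $+\infty$ to $-\infty$, so $\kappa_t$ is well defined. If $c\le L\le Gc$, then

$$
\mathbb E_t[L(Z-\kappa_t)]\ge c\,\mathbb E_t(Z-\kappa_t)_+-Gc\,\mathbb E_t(\kappa_t-Z)_+=0 .
$$

Equality holds when $L$ is proportional to $1+(G-1)\mathbf 1\{Z<\kappa_t\}$. Imposing $\mathbb E_tL=1$ gives (4) and shows that the infimum is attained.

Where $Z$ is conditionally constant, $\kappa_t$ does not depend on $G$. Elsewhere $\mathbb E_t(\kappa_t-Z)_+>0$, so $\kappa_t$ is strictly decreasing in $G$. The last claim follows from (4). ∎

## Appendix B: Proof of the representation theorem

The argument uses only a filtration $(\mathcal F_t)$ and adapted variables $e_t\in[0,1]$. From here on, $a$ and $b$ denote interval endpoints.

Call an $\mathcal F_t$-measurable pair $a,b\ge0$ *$\Gamma$-admissible* if $1+b\le\Gamma(1-a)$. Each of the following is equivalent to this condition:

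$$
\Gamma a+b\le\Gamma-1,\qquad a+b\le\theta(\Gamma)(1+b),\qquad a+b\le(\Gamma-1)(1-a).\tag{7}
$$

In particular, $a\le\theta(\Gamma)$ and $b\le\Gamma-1$. A function $L_t$ normalized as in (3) belongs to $\mathcal C_t(\Gamma)$ exactly when $L_t-1\in[-a,b]$ for some $\Gamma$-admissible pair. For one direction take $a=1-c$ and $b=\Gamma c-1$, and for the other take $c=1-a$.

### B.1 An interpolation lemma

**Lemma 3.** *Let $I=[i_0,i_1]$ have bounded $\mathcal F_t$-measurable endpoints. Suppose $X_1,X_2\in I$ satisfy $\mathbb E_tX_1=\mathbb E_tX_2=0$. Let $\alpha\le\beta$ be random variables with $\alpha\le X_1$ and $X_2\le\beta$. Then there is $X'\in I$ with $\mathbb E_tX'=0$ and $\alpha\le X'\le\beta$.*

*Proof.* Put $\alpha'=\max(\alpha,i_0)$ and $\beta'=\min(\beta,i_1)$. Since $\alpha\le\beta$, $\alpha\le i_1$ and $i_0\le\beta$, we have $i_0\le\alpha'\le\beta'\le i_1$. Also $\alpha'\le X_1$ and $X_2\le\beta'$, so $\mathbb E_t\alpha'\le0\le\mathbb E_t\beta'$. Some $\mathcal F_t$-measurable convex combination of $\alpha'$ and $\beta'$ therefore has conditional mean zero. ∎

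### B.2 Two decisions

In the next two lemmas, $0<w<1$, $v=1-w$, and $G,K,K^*\ge1$. The random variable $f$ satisfies $l\le f\le u$, where $0<l\le1\le u$ are bounded and $\mathcal F_t$-measurable. It represents the factor of an earlier decision, and no assumption is made on its conditional mean.

**Lemma 4** (product to sum). *Suppose $\theta(\Gamma)=w\theta(G)$, $\theta(K)=v\theta(K^*)$ and $u\le\Gamma$. Put $u'=1+(u-1)G/\Gamma$. For each $\lambda\in\mathcal S_t(K)$ there are $\lambda^*\in\mathcal S_t(K^*)$ and $f'\in[l,u']$ such that*

$$
f\lambda=f'+v(\lambda^*-1).
$$

*Proof.* Write $\lambda=1+e_tX$, where $\mathbb E_tX=0$, $X\in[-a,b]$, and $(a,b)$ is $K$-admissible. Put $g=f(1+X)$. Note that $G/\Gamma=1+v(G-1)$, so $u'\ge u$.

We will find $X'\in[-a',b']$ with $\mathbb E_tX'=0$ such that

$$
g-u'\le X'\le g-l,\qquad a'+b'\le\theta(K)(1+b'/v).\tag{8}
$$

By (7), the second condition says that $(a'/v,b'/v)$ is $K^*$-admissible. The lemma then follows with

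$$
\lambda^*=1+e_tX'/v,\qquad f'=(1-e_t)f+e_t(g-X').
$$

We apply Lemma 3 with $\alpha=g-u'$, $\beta=g-l$ and $X_2=lX$. Since $1+X>0$ and $f\ge l$, we have $X_2\le\beta$. We choose $X_1$ and $I=[-a',b']$ separately on two $\mathcal F_t$-measurable events.

*Case 1: $b\ge v\theta(G)$.* Take $X_1=uX$ and $I=[-ua,ub]$. Then $\alpha\le g-u\le X_1$. Moreover,

$$
1-1/u\le\theta(\Gamma)=w\theta(G)\le wb/v,
$$

which gives $u(1+b)\le1+ub/v$. Hence

$$
u(a+b)\le\theta(K)\,u(1+b)\le\theta(K)(1+ub/v).
$$

*Case 2: $b<v\theta(G)$.* Take $X_1=X$ and $I=[-a,b]$. The second condition in (8) holds because $v\le1$. Also $1+X\le1+v\theta(G)\le G/\Gamma$, so

$$
g\le1+X+(u-1)(1+X)\le X+u'.
$$

Thus $\alpha\le X_1$.

In both cases $X_1,X_2\in I$, and Lemma 3 gives (8). ∎

**Lemma 5** (sum to product). *Suppose $\Gamma-1=w(G-1)$, $K-1=v(K^*-1)$ and $1-l\le w\theta(G)$. Put $l'=1-(1-l)G/\Gamma$. For each $\lambda^*\in\mathcal S_t(K^*)$ there are $\lambda\in\mathcal S_t(K)$ and $f'\in[l',u]$ such that*

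$$
f+v(\lambda^*-1)=f'\lambda .
$$

*Proof.* The hypotheses give $1/\Gamma\le l'\le l$. Write $\lambda^*=1+e_tX$, where $\mathbb E_tX=0$, $X\in[-a,b]$, and $(a,b)$ is $K^*$-admissible. Put $g=f+vX$, so that $g\ge1-w\theta(G)-va>0$.

We will find $X'\in[-a',b']$, with $\mathbb E_tX'=0$ and $(a',b')$ $K$-admissible, such that

$$
l'(1+X')\le g\le u(1+X').\tag{9}
$$

Then $\lambda=1+e_tX'$ belongs to $\mathcal S_t(K)$. Moreover, $f+v(\lambda^*-1)=(1-e_t)f+e_tg$ lies between $l'\lambda$ and $u\lambda$, which proves the lemma.

We apply Lemma 3 with $\alpha=g/u-1$, $\beta=g/l'-1$ and $X_1=vX/u$. Here $\alpha\le\beta$ because $g>0$, and $\alpha\le X_1$ because $f\le u$.

*Case 1: $a\ge\theta(G)$.* Take $X_2=vX/l$ and $I=[-va/l,vb/l]$. Then $X_2\le g/l-1\le\beta$. Since $1-l\le wa$, we have $1-a\le l-va$. Therefore

$$
\frac{v(a+b)}l\le(K-1)\frac{1-a}l\le(K-1)\Big(1-\frac{va}l\Big),
$$

which is $K$-admissibility.

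*Case 2: $a<\theta(G)$.* Take $X_2=vX$ and $I=[-va,vb]$. Admissibility follows from $v(a+b)\le(K-1)(1-a)\le(K-1)(1-va)$. Also $1+vX\ge1-v\theta(G)=\Gamma/G$, so

$$
l'(1+vX)=1+vX-(1-l)\frac G\Gamma(1+vX)\le l+vX\le g .
$$

Thus $X_2\le\beta$.

In both cases $X_1,X_2\in I$, and Lemma 3 gives (9). ∎

### B.3 Proof of Theorem 1

We may assume $\sum_tw_t=1$, by appending a decision with $e_{T+1}=0$ and giving it the unused weight. The levels satisfy

$$
\theta(\Gamma_t^-)=w_t\theta(G_t),\qquad\Gamma_t^+-1=w_t(G_t-1).
$$

We induct on the number of decisions. A decision of weight zero has level $1$, so its factor in (3) is $1$. If $w_1=1$, which includes the base case, all three sets in (5) equal $\mathcal S_1(G_1)$. If $w_1=0$, we discard the first decision. Otherwise put $w=w_1$, $v=1-w$, $G=G_1$, and $w_t'=w_t/v$ for $t\ge2$.

**First inclusion.** Put $\Gamma=\Gamma_1^-$, and write $M\in\mathcal P(\boldsymbol\Gamma^-)$ as $M=fM_2$. Then

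$$
l:=1-e_1a_1\le f\le1+e_1b_1=:u\le\Gamma
$$

for an $\mathcal F_1$-measurable $\Gamma$-admissible pair $(a_1,b_1)$.

Define $K_t$ by $\theta(K_t)=v\theta(G_t)$, so that $w_t'\theta(K_t)=\theta(\Gamma_t^-)$. By induction, $M_2=\sum_{t\ge2}w_t'\lambda_t$ with $\lambda_t\in\mathcal S_t(K_t)$. Applying Lemma 4 to each product $f\lambda_t$ gives

$$
M=\bar f+\sum_{t\ge2}w_t(\lambda_t^*-1),\qquad\lambda_t^*\in\mathcal S_t(G_t).
$$

Here $\bar f$ is a convex combination of functions in $[l,u']$. This interval does not depend on $t$, so $\bar f\in[l,u']$. Applying $\mathbb E_1$ to the display gives $\mathbb E_1\bar f=1$.

Consequently $\bar f=1+we_1X^*$, where $\mathbb E_1X^*=0$ and

$$
-\frac{a_1}w\le X^*\le\frac{b_1G}{w\Gamma}.
$$

Where $e_1=0$, we have $\bar f=1$ and take $X^*=0$. These endpoints are $G$-admissible by (7), since

$$
G\,\frac{a_1}w+\frac{b_1G}{w\Gamma}=\frac G{w\Gamma}(\Gamma a_1+b_1)\le\frac{G\,\theta(\Gamma)}w=G-1 .
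$$

Thus $\lambda_1^*=1+e_1X^*\in\mathcal S_1(G)$, and $M=\sum_tw_t\lambda_t^*$.

**Second inclusion.** Put $\Gamma=\Gamma_1^+$, and let $M=\sum_tw_t\lambda_t^*$ with $\lambda_t^*\in\mathcal S_t(G_t)$. Set $f=1+w(\lambda_1^*-1)$. Then

$$
l:=1-we_1a_1\le f\le1+we_1b_1=:u
$$

for an $\mathcal F_1$-measurable $G$-admissible pair $(a_1,b_1)$. In particular, $1-l\le w\theta(G)$.

Define $K_t=1+v(G_t-1)$. By Lemma 5,

$$
M=\sum_{t\ge2}w_t'\big(f+v(\lambda_t^*-1)\big)=\sum_{t\ge2}w_t'f_t\lambda_t,
$$

with $f_t\in[l',u]$ and $\lambda_t\in\mathcal S_t(K_t)$. Put $M_2=\sum_{t\ge2}w_t'\lambda_t$. Since $w_t'(K_t-1)=\Gamma_t^+-1$, induction shows that $M_2$ has the form (3) at levels $\Gamma_t^+$ for $t\ge2$.

The ratio $M/M_2$ is pointwise a convex combination of the $f_t$, so it lies in $[l',u]$. Hence $M/M_2=1+e_1(L_1-1)$, where

$$
-\frac{wa_1G}\Gamma\le L_1-1\le wb_1
$$

and we take $L_1=1$ where $e_1=0$. These endpoints are $\Gamma$-admissible because $w(Ga_1+b_1)\le w(G-1)=\Gamma-1$. Finally, $\mathbb E_1M=\mathbb E_1M_2=1$ gives $\mathbb E_1[L_1M_2]=1$. Thus $M\in\mathcal P(\boldsymbol\Gamma^+)$.

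This proves (5). Taking the supremum of $\mathbb E[(1-M)Z]$ over its three sets gives (6). ∎

## Appendix C: Proofs of the bounds

### C.1 Proof of Theorem 2(a) and (b)

For (a), choose $w_t\ge\theta(\Gamma_t)/\theta(G_t)$ with $\sum_tw_t=1$. Then $\Gamma_t\le\Gamma_t^-$, so by (6),

$$
V(\boldsymbol\Gamma)\ge V(\boldsymbol\Gamma^-)\ge\sum_tw_tV_t(G_t)\ge\tau .
$$

For (b), set $G_t'=1+s^+(G_t-1)>G_t$ and $w_t=(\Gamma_t-1)/(G_t'-1)$. These weights sum to $1$, and the associated arithmetic means are the $\Gamma_t$. Since $V_t(G_t)<V_0=V_t(1)$, Lemma 2 gives $V_t(G_t')<V_t(G_t)\le\tau$. By (6), $V(\boldsymbol\Gamma)\le\sum_tw_tV_t(G_t')<\tau$. ∎

### C.2 Proofs of the corollaries

For Corollary 1, put $F=\sum_t1/(\Gamma_t^\star-1)$, and take $G_t=\Gamma_t^\star$ and $\Gamma_t=\Gamma>1$ in Theorem 2. Since $1/\theta(\Gamma)=1+1/(\Gamma-1)$, the condition $s^-\le1$ reads $1/(\Gamma-1)\ge F+T-1$. The condition $s^+>1$ reads $1/(\Gamma-1)<F$. Parts (a) and (b) give the inequalities, and part (c) gives their optimality.

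For Corollary 2, put $G=1/(1-s)$, so that $\theta(G)=s$ and $1\le\Gamma_t\le G$. The upper bound is the first inequality in (6), with $w_t=\theta(\Gamma_t)/s$. For the lower bound, use the second inequality with

$$
w_t=\frac{\Gamma_t-1}{G-1}=\frac{\theta(\Gamma_t)}s\cdot\frac{\Gamma_t}G .
$$

These weights sum to at most $1$, and each is at least $(1-s)\theta(\Gamma_t)/s$. ∎

### C.3 Proof of Theorem 3

Fix $\Gamma_t$-admissible pairs $(a_t,b_t)$, and define on $[0,1]$

$$
\varphi_t(p)=p+e_t\min\{b_tp,\ a_t(1-p)\}.
$$

The slopes of $\varphi_t$ lie in $[1/\Gamma_t,\Gamma_t]$. Consider densities (3) with $X_t=L_t-1\in[-a_t,b_t]$. For $y\in\mathbb R$, put

$$
F_t=\mathbb E_t\mathbf 1\{Z\le y\},\qquad\widetilde F_t=\mathbb E_t[M_t\mathbf 1\{Z\le y\}],
$$

with $F_{T+1}=\widetilde F_{T+1}=\mathbf 1\{Z\le y\}$. Write $\Delta_t=\widetilde F_t-F_t$ and $d_t=\varphi_t(F_t)-F_t\ge0$. Since $Z$ is integrable and $M$ is bounded,

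$$
\mathbb E[(1-M)Z]=\int_{\mathbb R}\mathbb E\Delta_1\,dy.\tag{10}
$$

The normalization $\mathbb E_t[X_tM_{t+1}]=0$ shows that $\mathbb E_t[X_tM_{t+1}\mathbf 1\{Z\le y\}]$ is at most both $b_t\,\mathbb E_t\widetilde F_{t+1}$ and $a_t(1-\mathbb E_t\widetilde F_{t+1})$. Therefore

$$
\widetilde F_t\le\varphi_t(\mathbb E_t\widetilde F_{t+1})=\varphi_t(F_t+\mathbb E_t\Delta_{t+1}).\tag{11}
$$

Given $M_{t+1}$, one choice of $X_t$ achieves equality for all $y$ at once. If $a_tb_t=0$, take $X_t=0$. Otherwise take the $a_t/(a_t+b_t)$ quantile of $Z$ under $M_{t+1}P(\cdot\mid\mathcal F_t)$. Set $X_t=b_t$ below it and $X_t=-a_t$ above it. On any atom at the quantile, use the intermediate value that makes the conditional mean zero.

Apply this with only decision $t$ active. It shows that $\int\mathbb Ed_t\,dy$ is the largest one-decision bias available with the pair $(a_t,b_t)$. Hence

$$
\int\mathbb Ed_t\,dy\le B_t(\Gamma_t),\tag{12}
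$$

with equality for the pair belonging to the optimizer in Lemma 2.

For the upper bound, take any $M\in\mathcal P(\boldsymbol\Gamma)$ with its admissible pairs. By (11),

$$
(\Delta_t)_+\le d_t+\Gamma_t\,\mathbb E_t(\Delta_{t+1})_+ ,
$$

so $\mathbb E\Delta_1\le\sum_tD_t\,\mathbb Ed_t$. Now use (10) and (12).

For the lower bound, choose the pairs that give equality in (12). Then choose $X_T,\dots,X_1$ successively to give equality in (11). By backward induction, $\Delta_t\ge0$ and

$$
\Delta_t\ge d_t+\Gamma_t^{-1}\,\mathbb E_t\Delta_{t+1}.
$$

So $\mathbb E\Delta_1\ge\sum_t\mathbb Ed_t/D_t$, and (10) gives the bound. Optimality of the coefficients was shown in Section 6.2. ∎
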